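# Recurrent neural networks with recurrent weights of size 9/n implement all finite automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Hammer and Tiňo showed that a tanh network with $n$ neurons and recurrent weights smaller than $1/n$ behaves like a definite memory machine. We ask what happens under the bound $B/n$, when the width and the feedforward readout are unrestricted. We prove that $B=9$ suffices to implement every finite automaton, in real time and on sequences of unbounded length. The width and the tolerated noise level depend on the automaton, but the constant does not. In particular, a recurrent matrix of Frobenius norm at most $9$ always suffices. The constant cannot be lowered to $6/5$: no tanh network whose recurrent matrix has Frobenius norm at most $6/5$ can robustly count modulo three. Finally, we determine the scale at which learnability is lost. For fixed width and real inputs, the fat-shattering dimension of a neuron's activation is finite above, and infinite below, the largest solution of $\rho=\tanh(B\rho)$.

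## 1 Introduction

The computational power of a recurrent network depends on the size of its weights. Hammer and Tiňo (2003) describe the lower end of the scale. If the recurrent weights of a tanh network with $n$ neurons are smaller than $1/n$, then its transition function is a contraction, and the network can be approximated by a machine that sees only its last few inputs. Every such definite memory machine can in turn be implemented with small weights. A fixed contraction parameter, together with a bounded readout, also guarantees distribution independent learnability. A related condition for forgetting, spectral norm below one, is due to Jaeger (2001).

General finite automata have been implemented in sigmoidal networks by Omlin and Giles (1996) and Šíma (1997), among others. Carrasco et al. (2000) calculate weights that make several such encodings stable. These constructions use recurrent weights of at least constant size to hold neurons near saturation, and the norm of the recurrent matrix grows with the automaton. Copying neurons turns any network into one with weights at most $B/n$, but $B$ then depends on the automaton.

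There is reason to expect this dependence to be necessary. A matrix with entries at most $B/n$ has Frobenius norm at most $B$, so it expands at most $B^2$ orthogonal directions, however wide the network is. Indeed, we show that representing each of $N$ states by one hidden vector can require $B\ge c\sqrt{\log N}$. One might therefore expect an infinite hierarchy of regular languages, with the definite languages at the bottom.

Our main result is that **this hierarchy collapses: $B=9$ suffices for every regular language over every finite alphabet**. As in the simulation of definite memory machines by Hammer and Tiňo, the width is free and the output is computed by a feedforward network. The simulation reads one letter per step and tolerates a positive, though very small, amount of noise. To our knowledge, no bound independent of the automaton was known, either for $B$ or for the Frobenius norm.

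We also prove that the collapse does not occur immediately beyond the contraction bound. If the Frobenius norm is at most $6/5$, every periodic orbit under constant input has period one or two. This conclusion is classical for symmetric matrices (Goles and Olivos, 1980; Marcus and Westervelt, 1989). Here no symmetry is assumed. The critical constant for all automata thus lies between $6/5$ and $9$. We do not determine its exact value.

Several ingredients have precedents. Composing the transitions of a block of letters is standard in parallel computation (Ladner and Fischer, 1980). Steering a chaotic map with tiny signals goes back to Ott, Grebogi, and Yorke (1990). Polynomials are approximated by finite differences of the activation function in (Mhaskar, 1996; De Ryck, Lanthaler, Mishra, 2021). Our lower bound combines the energy function of Marcus and Westervelt with an area argument of Bendixson type (Li and Muldowney, 1993).

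Section 2 fixes the model. Section 3 contains the construction and Section 4 the lower bound. Section 5 treats learnability.

## 2 Language recognition with bounded weights

We write $|\cdot|_1$, $|\cdot|$ and $|\cdot|_\infty$ for the usual vector norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Letters of a finite alphabet $\Sigma$ are presented as unit vectors.

**Definition 2.1** *A* network *with $n$ neurons consists of a transition function*
$$f(x,u)=\tanh(W_1x+Wu+b),$$
*an initial context in $[-1,1]^n$, and a feedforward readout $h:\mathbb R^n\to\mathbb R$ with one hidden layer. It is* $B$-bounded *if all entries of $W$ have absolute value at most $B/n$.*

A $B$-bounded network satisfies $\|W\|_F\le B$. Our bounds on recurrent weights transfer to the logistic activation after multiplication by four.

**Definition 2.2** *A* $\nu$-run *is a computation in which the initial context and the result of every step may be perturbed by at most $\nu$ in the maximum norm. A network* recognizes *a language if, for some $\nu>0$, every $\nu$-run ends with $h>0$ on words in the language and with $h<0$ on all other words. The languages recognized by $B$-bounded networks of any width form the class $\mathcal R(B)$.*

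Sufficiently small errors in the transition weights also produce $\nu$-runs. Rounding the states to a finite grid shows that every language in $\mathcal R(B)$ is regular; compare (Casey, 1996).

Put $\rho_0=1$ and $\rho_{l+1}=\tanh(B\rho_l)$. This sequence decreases to the largest solution $\rho(B)$ of $\rho=\tanh(B\rho)$. The function $\rho(B)$ is continuous, and it vanishes exactly for $B\le1$.

**Lemma 2.3** *Assume a $B$-bounded network reads $L$ given inputs, starting anywhere in $[-1,1]^n$. Then each activation lies in an interval of half-length at most $\rho_L$. The endpoints are computed from the parameters and these inputs by a fixed formula using arithmetic, absolute values and $\tanh$.*

**Proof.** Propagate intervals through the network. Half-lengths at most $\rho_l$ give each neuron an argument in some interval $[a-y,a+y]$ with $y\le B\rho_l$. Now use $\tanh(a+y)-\tanh(a-y)\le2\tanh y$. □

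For $B\le1$, choose $L$ with $2\rho_L\le\nu$. Words with the same last $L$ letters then receive the same answer. Conversely, the shift register of (Hammer and Tiňo, 2003, Lemma 4.1) works with arbitrarily small recurrent weights, and it tolerates noise because it is a contraction with finitely many reachable states. Hence $\mathcal R(B)$ is the class of definite languages for $0<B\le1$. For $B>1$ it is larger, since the attracting two-cycle of $u\mapsto\tanh(-Bu)$ recognizes the words of even length.

Direct encodings cannot give a uniform bound for all automata.

**Lemma 2.4** *Assume $p_1,\dots,p_N$ are distinct hidden states, and every permutation of them is induced by $f(x,\cdot)$ for some input $x$. Then $\|W\|_F\ge c\sqrt{\log N}$ for an absolute constant $c>0$.*

**Proof.** Let $\Delta$ be the Euclidean diameter of these points. Every pair can be mapped to a pair at distance $\Delta$, so $|W(p_i-p_j)|\ge\Delta$ for $i\ne j$. For a standard Gaussian vector $\xi$, Sudakov's minoration (Ledoux and Talagrand, 1991) gives
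$$c\Delta\sqrt{\log N}\le \mathbb E\max_i\langle\xi,W(p_i-p_1)\rangle\le\Delta\,\mathbb E|W^T\xi|\le\Delta\|W\|_F.\qquad\square$$

## 3 Every finite automaton can be implemented by a 9-bounded network

The construction uses five strong neurons, which are the same for all automata. Two form a clock, and three form an amplifier that is erased once per clock period. All remaining neurons have very small total influence. They compose the transitions of a block of letters, losing a constant factor in amplitude at each step, and write the result into the amplifier.

Restoring a signal takes much longer than reading the block that produced it. We compensate by amplifying the results of many blocks together, as digits of one number. The number of blocks is fixed before their length. The cost of decoding therefore becomes insignificant compared with the amplification as the blocks grow.

It is convenient to describe the dynamics in terms of linear combinations of neurons.

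**Definition 3.1** *A* tanh sum *is a map*
$$F(x,z)=z^0+\sum_{j=1}^J c_j\tanh(\langle a_j,z\rangle+\langle a_j',x\rangle+b_j),\qquad |a_j|_\infty\le1.$$
*Its* cost *is $\sum_j|c_j|_1$.*

**Lemma 3.2** *Assume $z\mapsto F(x,z)$ is a tanh sum of cost less than $9$ from $\mathbb R^d$ to itself. Then there is a $9$-bounded network in which an affine function $z$ of the state evolves according to $F$. Perturbing the state by $\nu$ changes $z$ by at most $9\nu$ in $|\cdot|_1$.*

**Proof.** Use one neuron $u_j$ per term and put $z=z^0+\sum_jc_ju_j$. The weight from $j$ to $i$ is $\langle a_i,c_j\rangle$, which has absolute value at most $|c_j|_1$. Replace neuron $j$ by $\lceil Z|c_j|_1\rceil$ copies that share $c_j$ equally. All recurrent weights are now at most $1/Z$ in absolute value, and $n\le9Z$ for large $Z$. □

From now on $k$ is a large integer, and
$$m=\lceil k^{0.6}\rceil,\qquad \nu=\exp(-k^{1.1}).$$
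Constants, including those in $O(\cdot)$, may depend on the automaton but not on $k$. A quantity is *negligible* if it is $O(\nu^c)$ for some $c>0$. It remains negligible after multiplication by $\exp(O(k))$.

**Lemma 3.3** *Assume a polynomial in a fixed number of variables has degree $O(m)$, and the absolute values of its coefficients sum to $\exp(O(m))$. For large $k$, a tanh sum of cost $\exp(O(k^{0.9}))$ approximates it within $\nu$ whenever all variables lie in $[-2,2]$.*

**Proof.** Write each monomial as $y_1\cdots y_l$ with $l$ odd, adding a factor $1$ if necessary. With independent uniform signs $\varepsilon_i$,
$$y_1\cdots y_l=\frac{l^l}{l!}\,\mathbb E\Big[\varepsilon_1\cdots\varepsilon_l\Big(\frac1l\sum_i\varepsilon_iy_i\Big)^l\Big].$$
So the polynomial is a combination, with total coefficient $\exp(O(m))$, of odd powers $Y^l$. Here $l=O(m)$, and $Y$ is an affine form with coefficients in $[-1,1]$ and $|Y|\le2$.

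The Taylor coefficients $\tau_l$ of $\tanh$ vanish for even $l$. For odd $l$, the partial fraction expansion gives
$$|\tau_l|=2(2/\pi)^{l+1}\sum_{i\text{ odd}}i^{-l-1}\in[(2/\pi)^{l+1},1].$$

Put $J=\lceil k^{0.9}\rceil$ and $\theta=\exp(-k^{0.3})$. Let $\alpha_i$ be the coefficient of degree $l$ in the $i$th Lagrange polynomial for the nodes $0,\dots,J$. For $j\le J$, the sum $\sum_i\alpha_ii^j$ is one if $j=l$ and zero otherwise. Moreover,
$$\sum_i|\alpha_i|\le\sum_i\frac{(J+1)!}{i!(J-i)!}=(J+1)2^J.$$
The tanh sum
$$\frac1{\tau_l\theta^l}\sum_{i=0}^J\alpha_i\tanh(i\theta Y)$$
therefore has cost $\exp(O(k^{0.9}))$. It differs from $Y^l$ by at most this cost times $2(2J\theta)^{J+1}$, which is $\exp(-k^{1.2}+O(k^{0.9}\log k))$. Summing over the powers proves the claim. □

Consequently, such a polynomial multiplied by $\exp(-ck)$ can be implemented at a cost that tends to zero.

We next build the clock. Put $\phi(s)=\tanh(s+1)-\tanh(s-1)$ and
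$$g(s)=-\tfrac32+\gamma\,(\phi(s)-\phi(\tfrac32)),\qquad \gamma=\frac3{\phi(0)-\phi(3/2)}=3.0039\ldots$$
This map is even and decreases on $[0,\frac32]$, with $g(0)=\frac32$ and $g(\pm\frac32)=-\frac32$. Direct evaluation gives
$$g(0.5)>1,\qquad g(0.6)>0.6,\qquad g(0.9)>0>g(1).$$
For $\frac12\le|s|\le\frac32$ we have $|g'(s)|\ge3(\operatorname{sech}^2\frac12-\operatorname{sech}^2\frac32)>1.8$.

Let $g_+$ and $g_-=-g_+$ be the nonnegative and nonpositive inverse branches on $[-\frac32,\frac32]$. Three applications of $g_+$ lead into $[\frac12,1]$, where $g_+$ is a contraction with a fixed point $s^*>0.6$. One application of $g_-$ leads into $[-\frac32,0]$, where $g_-$ is a contraction with fixed point $-\frac32$.

Fix positive integers $M$ and $C$, and put $T=(M+2C)k$. Indices modulo $T$ are called *phases*. Define
$$s_0=s_T=g_-(0)\in(-1,-0.9),\qquad s_1=0,$$
and, for $t=T-1,\dots,2$,
$$s_t=\begin{cases}g_-(s_{t+1})&\text{if }3\le t<k,\text{ or }jk<t\le jk+j\text{ for some }1\le j\le M,\\ g_+(s_{t+1})&\text{otherwise.}\end{cases}$$
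Then $g(s_t)=s_{t+1}$ except at phase $1$, where the discrepancy $\frac32-s_2$ is $O(1.8^{-k})$. There are $O(1)$ runs of equal branches. A point $d$ steps before the end of its run is within $O(1.8^{-d})$ of the fixed point of that branch. We call the phases $0,1,k,2k,\dots,Mk$ *marked*.

**Lemma 3.4** *For large $k$ the following hold.*

1. *Each marked point $s_\tau$ has distance at least a constant $c>0$ from all other $s_t$, from $s^*$, and from $-\frac32$.*
2. *Points of different phases have distance at least $\exp(-O(k))$.*
3. *For each marked $\tau$ there is a polynomial $\pi_\tau$ as in Lemma 3.3 with $\pi_\tau(s_\tau)=1$, $\pi_\tau'(s_\tau)=0$, and $|\pi_\tau(s_t)|\le\nu$ for $t\ne\tau$.*

**Proof.** (1) If $s$ is close enough to zero, then $g(s)$ is positive and the next $M+1$ iterates are negative. This does not happen for $s=s_t$ with $2\le t\le T$, because the only negative run longer than $M$ starts at phase $3$, and $g(s_T)=0$. So all these points are bounded away from zero, which proves the claim for $\tau=1$. Applying $g$ once proves it for $\tau=0$.

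The point $s_{jk}$ and its next $j+1$ iterates are bounded away from zero. Their signs are one plus, then $j$ minuses, then one plus. All points in a neighbourhood of constant size have the same sign pattern under $g$. No other $s_t$ has this pattern, and neither fixed point has it.

(2) Represent the phases by $2\le t<t'\le T+1$ and apply $g^{T+1-t'}$. The second point is mapped to zero, and the first to a point at distance at least $c$ from zero. This iterate has Lipschitz constant $\exp(O(k))$.

(3) Let $E$ be the set of phases whose points are farther than $\exp(-m)$ from both fixed points. Then $|E|=O(m)$. Put
$$p_\tau(s)=\left(\frac{(s+\frac32)(s-s^*)}{(s_\tau+\frac32)(s_\tau-s^*)}\right)^m\prod_{t\in E\setminus\{\tau\}}\frac{s-s_t}{s_\tau-s_t}.$$
By (1), its degree and coefficients satisfy the required bounds. It equals one at $s_\tau$, and its absolute value is at most $\exp(-m^2+O(m))$ at all other clock points. Take $\pi_\tau=1-(1-p_\tau)^2$. □

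The amplifier is the tanh sum
$$\chi(s,r)=\tfrac54\big(\tanh r-\tfrac12\tanh(r+s-s_0)-\tfrac12\tanh(r-s+s_0)\big).$$
It has cost $\frac52$, is odd in $r$, and satisfies
$$\chi(s_0,r)=0,\qquad \chi(s,r)=\lambda(s)r+O(|r|^3),\qquad\lambda(s)=\tfrac54\tanh^2(s-s_0).$$
Since $s^*-s_0>1.5$ and $s_0+\frac32>0.5$, we have $\lambda(s^*)>1.02$ and $\lambda(-\frac32)>\frac14$.

For $1\le t\le T$, let $\Lambda_t=\prod_{i=t}^{T-1}\lambda(s_i)$ be the gain that remains in the current period. Every factor lies between a positive constant and $\frac54$, by Lemma 3.4(1). With $O(1)$ exceptions, the factors with $i\ge k$ exceed $1.02$ and the others exceed $\frac14$. Hence
$$\Lambda_t\ge c\,1.02^{T-t}\quad(t\ge k),\qquad \Lambda_t\ge c\,4^{-k}1.02^{T-k}\quad(t<k).\tag{1}$$

**Theorem 3.5** *Every regular language is recognized by a $9$-bounded network. Hence $\mathcal R(B)$ is the class of regular languages for all $B\ge9$.*

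**Proof.** *Parameters.* Take an automaton with states $0,\dots,N-1$, where $N\ge2$ and $0$ is the initial state. Number the $K=N^N$ maps of the state set into itself by $0,\dots,K-1$, giving the identity the number $0$. We use the same symbol for a map and its number, and let each letter stand for its transition map. Choose
$$\eta=\frac1{80|\Sigma|K},\qquad C\in\mathbb N\text{ with }1.02^C\eta\ge2,\qquad M=2C^2+1.$$
Since $1.02^C\ge4$ and $T\ge2(C+1)k$, (1) implies
$$\Lambda_t\ge c\,1.02^{(T-t)/2}\qquad(1\le t\le T).\tag{2}$$

A *code* is an integer $w=q+\sum_{j=1}^MK^j\mu_j$, where $q$ is a state and the $\mu_j$ are maps. Its *value* is the state $\operatorname{val}(w)=\mu_M\circ\dots\circ\mu_1(q)$. By the Weierstrass theorem there is a polynomial $D$, independent of $k$, such that
$$|D(y)-\operatorname{val}(w)|\le\tfrac18\quad\text{whenever }w\text{ is a code and }|y-w|\le\tfrac14.$$

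The phases $k,2k,\dots,Mk$ are the block boundaries. Let $\ell_t\ge1$ be the number of steps since the last boundary strictly before phase $t$. Thus $\ell_k=(2C+1)k$, and $\ell_{jk}=k$ for $2\le j\le M$.

*The dynamics.* The state is $z=(s,r,v)\in\mathbb R\times\mathbb R\times\mathbb R^K$. Write $\mathbf 1_\mu$ for the unit vectors of $\mathbb R^K$, and put
$$\psi(y)=\frac{\tanh y-\tanh(y+1)+\tanh1}{\tanh^21}=y+O(y^2).$$
On the unit vector input $x=(x_a)_{a\in\Sigma}$, the intended update is
$$
\begin{aligned}
s'&=g(s)-(\tfrac32-s_2)\,\pi_1(s),\\
v'&=\eta\sum_{a,\mu}x_a\psi(v_\mu)\mathbf 1_{a\circ\mu}+\eta^{k+1}\sum_{j=1}^M\pi_{jk}(s)\sum_ax_a\mathbf 1_a,\\
r'&=\chi(s,r)+\frac{\pi_0(s)D(kr)}{k\Lambda_1}+\sum_{j=1}^M\frac{K^j\,\pi_{jk}(s)\sum_\mu\mu\,v_\mu}{k\,\Lambda_{jk+1}\,\eta^{k+\ell_{jk}}}.
\end{aligned}\tag{3}
$$

*The cost.* Together, $g$ and $\chi$ cost $2\gamma+\frac52<8.6$. For $x_a\in\{0,1\}$,
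$$x_a\psi(y)=\frac{\tanh(y+1-x_a)-\tanh(y+1)+\tanh1-\tanh(1-x_a)}{\tanh^21}.$$
So the first sum in $v'$ costs at most $8\eta|\Sigma|K=0.1$.

Every other term in (3) is a polynomial as in Lemma 3.3, multiplied by an exponentially small factor. For $\frac32-s_2$ and $\eta^{k+1}$ this is clear, and for $1/\Lambda_1$ it follows from (2). For the last sum, the choice of $M$ gives $T-jk\ge C(k+\ell_{jk})$, both for $j=1$ and for $j\ge2$. Hence (1) yields
$$\Lambda_{jk+1}\,\eta^{k+\ell_{jk}}\ge c\,(1.02^C\eta)^{k+\ell_{jk}}\ge c\,4^k.$$

For large $k$, a tanh sum of cost less than $9$ therefore realizes (3) with error $O(\nu)$, as long as all variables lie in $[-2,2]$. Apply Lemma 3.2. Every $\nu$-run of the resulting network obeys (3) with error $O(\nu)$ per step.

We start at phase $Mk$ with $z=(s_{Mk},0,0)$. To obtain this value, set the two clock neurons and their copies to $\tanh(s_{Mk-1}\pm1)$, and all other neurons to zero. The next three estimates hold by simultaneous induction on time. They also keep the state in the required range.

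*The clock.* At phase $t$ we have $|s-s_t|\le\sqrt\nu$. Indeed, every step multiplies the error by at most a constant and adds $O(\nu)$. At phase $1$ the derivatives of $g$ and $\pi_1$ vanish, so an error of at most $\sqrt\nu$ is reduced to $O(\nu)$. During one period it grows only to $\exp(O(k))\nu\le\sqrt\nu$.

It follows that, up to a negligible error, $\pi_\tau(s)$ is one at phase $\tau$ and zero at every other phase.

*The current block.* Put $V=\eta^{-k-\ell_t}v$, and let $\mu$ be the composition of the last $\ell_t$ letters. At every positive time,
$$|V-\mathbf 1_\mu|_1=O(\eta^k).\tag{4}$$
In the step after a boundary, $V$ receives $\mathbf 1_a$ for the letter $a$ just read. The previous content contributes only $O(\eta^k)$, because every block has length at least $k$.

Every other step applies the linear map $\mathbf 1_\mu\mapsto\mathbf 1_{a\circ\mu}$, which does not increase $|\cdot|_1$. It adds an error $O(\eta^{k+\ell_t})$ from $\psi$ and a negligible error. Summing these errors over a block proves (4).

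*The completed blocks.* At phase $1\le t\le T$, put $y=k\Lambda_tr$. We claim that $y$ stays within $\frac14$ of a code whose digits $\mu_j$ with $jk\ge t$ are zero. Initially this code is $0$.

At phase $T$, which is phase $0$, the term $\chi(s,r)$ is negligible. If $y$ is within $\frac14$ of $w$, the next value of $y$ is $D(y)$ up to a negligible error. It is thus within $\frac18+o(1)$ of the code $\operatorname{val}(w)$.

At every other phase, the linear part of $\chi$ leaves $y$ unchanged. Since $y=O(1)$ and $\Lambda_{t+1}/\Lambda_t=O(1)$, the cubic remainder changes $y$ by
$$O(k\Lambda_{t+1}|r|^3)=O(k^{-2}\Lambda_t^{-2}).$$
By (2), these changes sum to $O(k^{-2})$ over a period.

At phase $jk$, the last sum in (3) adds $K^j\mu+O(\eta^k)$ to $y$, where $\mu$ is the map of the block just completed. This fills the $j$th digit. At the initial time $V$ is negligible, so the digit written is $0$, the identity. All remaining contributions are negligible. The total error in a period is at most $\frac18+o(1)<\frac14$, which proves the claim.

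*The output.* By induction, the current state of the automaton is $\mu(\operatorname{val}(w))$, where $\mu$ is the map of the current block and $w$ is the current code. The vector $z$ lies in the compact set
$$\big\{\,|s-s_t|\le\sqrt\nu,\quad |k\Lambda_tr-w|\le\tfrac14,\quad|\eta^{-k-\ell_t}v-\mathbf 1_\mu|_1\le\tfrac14\,\big\}.$$
For the empty word we use one more such set, with the zero vector in place of $\mathbf 1_\mu$.

By Lemma 3.4(2), these finitely many sets are pairwise disjoint. The hidden states reached on accepted and on rejected words therefore lie in two disjoint compact sets. A network with one hidden layer separates them, since such networks are dense in the continuous functions on a compact set (Hornik, Stinchcombe, White, 1989). □

## 4 Networks with weights up to 6/(5n) cannot count modulo three

For symmetric matrices, an energy function excludes periods greater than two. In general, the antisymmetric part of $W$ can supply energy, in proportion to an area enclosed by the orbit. A small Frobenius norm forces the transition function to contract areas, even when it expands lengths. We show that too little area remains to sustain an oscillation.

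**Theorem 4.1** *Assume $\|W\|_F\le6/5$ and $f(u)=\tanh(Wu+b)$, in any dimension. Every orbit $u_{t+1}=f(u_t)$ satisfies*
$$\lim_{N\to\infty}\frac1N\sum_{t=1}^N|u_{t+2}-u_t|^2=0.$$
*In particular, every periodic orbit has period one or two.*

**Proof.** Put $a_t=u_{t+2}-u_t$, and suppose the means converge to some $Z>0$ along a subsequence. Pass to a further subsequence along which the means of the countably many bounded sequences below converge. Write $[q_t]$ for the limiting mean of $q_t$ divided by $Z$. This average is shift invariant, and $[|a_t|^2]=1$.

Let $I_t$ be the segment from $u_t$ to $u_{t+2}$. Its image under $f$ is a curve
$$c(\theta)=u_{t+1}+\theta a_{t+1}+w_{t+1}(\theta),\qquad 0\le\theta\le1,$$
where $w_{t+1}$ vanishes at both ends. Each coordinate of $c'$ lies between zero and the corresponding coordinate of $Wa_t$. Hence $|c'|^2\le\langle c',Wa_t\rangle$, and integration gives
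$$\int_0^1|w_{t+1}'|^2\le\delta_{t+1}:=\langle a_{t+1},Wa_t\rangle-|a_{t+1}|^2.$$
Put $\delta=[\delta_t]\ge0$. We shall use
$$\int_0^1|w_t|\le\sqrt{\delta_t/12},\qquad\int_0^1|w_t||w_t'|\le\delta_t/4.\tag{5}$$
The first inequality follows by integrating by parts against $\theta-\frac12$ and applying Cauchy–Schwarz. For the second, bound $|w_t|$ by the integral of $|w_t'|$ from the nearer endpoint, and apply Cauchy–Schwarz on each half of the interval.

*Bounds on the matrix.* Write $W=S+A$ with $S$ symmetric and $A$ antisymmetric. Put
$$X=[\langle a_{t+1},Aa_t\rangle],\qquad Y=[\langle a_{t+1},Sa_t\rangle],$$
so that $X+Y=1+\delta$. By shift invariance, we may replace $a_{t+1}$ by $(a_{t+1}-a_{t-1})/2$ in $X$, and by $(a_{t+1}+a_{t-1})/2$ in $Y$. Cauchy–Schwarz and the parallelogram law give
$$|Y|\le\alpha\|S\|,\qquad |X|\le\beta\|A\|,\qquad\text{with }\alpha^2+\beta^2=1.$$
The nonzero singular values of $A$ occur in pairs, so $\|S\|^2+2\|A\|^2\le\|W\|_F^2\le1.44$. We obtain $(1+\delta)^2\le\|S\|^2+\|A\|^2$ and $Y+\sqrt2X\le1.2$. Consequently
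$$\delta\le0.2,\qquad\|A\|^2\le0.44-2\delta,\qquad X\le2.42\,(0.2-\delta).\tag{6}$$
Also $\|W\|\ge1+\delta\ge1$. The product of the two largest singular values of $W$ is therefore at most $\sqrt{0.44}<\frac23$. Thus $f$ multiplies two-dimensional areas by at most $\frac23$.

*The energy needed.* The function $\Phi(u)=\sum_i\int_0^{u_i}\operatorname{artanh}$ is bounded and $1$-strongly convex on the open cube. Since $\nabla\Phi(u_{t+2})=Wu_{t+1}+b$,
$$\tfrac12|a_t|^2\le\Phi(u_t)-\Phi(u_{t+2})+\langle Su_{t+1}+b,a_t\rangle+\langle Au_{t+1},a_t\rangle.$$
All terms on the right except the last telescope. Hence $[\langle Au_{t+1},a_t\rangle]\ge\frac12$.

For the differential form $\omega=\langle Af(u),du\rangle$ we have
$$\int_{I_t}\omega=\langle Au_{t+1},a_t\rangle-\tfrac12\langle a_{t+1},Aa_t\rangle+\int_0^1\langle Aw_{t+1},a_t\rangle.$$
Put $J_j=[\int_{I_t}(f^j)^*\omega]$. Averaging and using (5) gives
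$$J_0\ge\tfrac12(1-X)-\|A\|\sqrt{\delta/12}.\tag{7}$$

*The energy available.* For orthonormal vectors $\xi,\zeta$,
$$|d\omega(\xi,\zeta)|\le\|A\|(|W\xi|+|W\zeta|)\le\sqrt2\,\|A\|\,\|W\|_F\le1.7\|A\|.$$
So the integral of $(f^j)^*d\omega$ over a surface is at most $1.7\|A\|(2/3)^j$ times its area in absolute value.

Apply Stokes' theorem to the triangles with vertices $0,u_t,u_{t+2}$. Their areas are bounded, and their sides through $0$ cancel on average. This shows that $J_j\to0$.

Next apply it to the surface $(\theta,\sigma)\mapsto u_{t+1}+\theta a_{t+1}+\sigma w_{t+1}(\theta)$ on $[0,1]^2$, which joins $I_{t+1}$ to $f(I_t)$. By (5), its area is at most $|a_{t+1}|\sqrt{\delta_{t+1}/12}+\delta_{t+1}/8$. Therefore
$$|J_j-J_{j+1}|\le1.7\|A\|(2/3)^j\big(\sqrt{\delta/12}+\delta/8\big).$$
Summing over $j$ gives
$$J_0\le5.1\|A\|\big(\sqrt{\delta/12}+\delta/8\big).\tag{8}$$

Since $\delta\le0.2$, (7) and (8) imply $\frac12(1-X)\le2.05\|A\|\sqrt\delta$. With (6), this yields
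$$(0.25+1.2\delta)^2\le4.21\,\delta\,(0.44-2\delta),$$
and hence $9.86\,\delta^2-1.26\,\delta+0.0625\le0$. This quadratic has negative discriminant, a contradiction. □

**Corollary 4.2** *For $q\ge3$, the language of words whose length is divisible by $q$ is not in $\mathcal R(6/5)$. Hence, for $1<B\le6/5$, the class $\mathcal R(B)$ lies strictly between the definite and the regular languages.*

**Proof.** Feed a constant letter. Recognition requires $|u_{t+2}-u_t|_\infty>\nu$ whenever $q$ divides $t$, which contradicts Theorem 4.1. The strict inclusion of the definite languages was shown in Section 2. □

The constant in Theorem 4.1 cannot be raised above $\sqrt2$, even for $B$-bounded networks. Take two neurons, $b=0$, and $W=\beta R_\vartheta$, where $R_\vartheta$ is the rotation by $\vartheta$. For a unit vector $e$,
$$\varepsilon^{-1}f^8(\varepsilon e)=\beta^8R_{8\vartheta}e+O(\varepsilon^2).$$
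At $(\beta,\vartheta)=(1,\pi/4)$ the main term equals $e$ and has an invertible derivative in $(\beta,\vartheta)$. For small $\varepsilon$, the implicit function theorem gives an orbit of period eight, and $2\max|w_{ij}|\to\sqrt2$ as $\varepsilon\to0$.

## 5 Learnability

The limit of the learnability result of Hammer and Tiňo can be found exactly, by a much shorter argument. A function class *$\epsilon$-shatters* $d$ sequences if there are thresholds $r_1,\dots,r_d$ such that every pattern of values $\ge r_i+\epsilon$ and $\le r_i-\epsilon$ is realized on them. The supremum of such $d$ is the *$\epsilon$-fat-shattering dimension*.

Fix the width $n$ and a positive input dimension. Let $\mathcal F_B$ consist of the maps from real input sequences to the final activation of the first neuron, for all $B$-bounded networks with initial context zero.

**Theorem 5.1** *The $\epsilon$-fat-shattering dimension of $\mathcal F_B$ is finite for $\epsilon>\rho(B)$ and infinite for $0<\epsilon<\rho(B)$.*

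**Proof.** Assume $\epsilon>\rho(B)$ and choose $L$ with $\rho_L<\epsilon$. On sequences of length at least $L$, replace each function by the midpoint of the interval from Lemma 2.3. Leave it unchanged on shorter sequences. Values change by less than $\epsilon$, so on an $\epsilon$-shattered set the new functions still realize all sign patterns relative to the thresholds.

The new functions are given by a fixed finite formula in the parameters and at most $L$ inputs, using arithmetic, comparisons and exponentials. For such a family, the size of these shattered sets is bounded (Macintyre and Sontag, 1993).

Assume now $0<\epsilon<\rho(B)$. We use the polynomial interpolation idea of Dasgupta and Sontag (1996) and Koiran and Sontag (1998). Making all neurons identical gives the scalar recursion $u'=\tanh(wu+x)$ for any $w\in(1,B)$. Given $d$, choose distinct numbers $w_\sigma\in(1,B)$ with $\rho(w_\sigma)>\epsilon$, one for each $\sigma\in\{-1,1\}^d$. Choose polynomials $p_i$ with $p_i(w_\sigma)=\sigma_i$.

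Feed the coefficients of $\theta p_i$, beginning with the highest. The resulting state is $\theta p_i(w)+O(\theta^3)$. For small $\theta>0$, its sign at $w=w_\sigma$ is $\sigma_i$. Under further zero inputs it converges to $\sigma_i\rho(w_\sigma)$. After sufficiently many zeros, the $d$ sequences are $\epsilon$-shattered with thresholds zero. □

Finiteness at all scales characterizes distribution independent uniform convergence; see (Hammer and Tiňo, 2003, Lemma 5.4). For $\mathcal F_B$, this property therefore extends to the boundary value $B=1$ and no further. The scale at which it fails grows continuously, with $\rho(B)\sim\sqrt{3(B-1)}$ as $B\downarrow1$.

## 6 Discussion

For tanh networks of arbitrary width, with an unrestricted readout and some positive noise tolerance, we have obtained the following picture.

| Recurrent weights at most $B/n$ | Languages recognized |
|---|---|
| $0<B\le1$ | exactly the definite languages |
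| $1<B\le6/5$ | more than the definite languages, but no counting modulo $q\ge3$ |
| $B\ge9$ | exactly the regular languages |

The entire passage from definite memory to arbitrary finite memory thus takes place within a factor of nine of the bound of Hammer and Tiňo. Beyond that factor, a bound on $n\max|w_{ij}|$ or on the Frobenius norm excludes no automaton.

The complexity of the automaton reappears in the width, the precision and the readout. Our networks tolerate only extremely small noise, and we do not claim that training would find them. It remains open how the best noise tolerance depends on the number of states when $B$ is fixed, and where in $[6/5,9]$ the critical constant lies.
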